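\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\let\H\undefined
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\H}{\mathbb{H}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title[Exact computation of the dual numerical radius]
{On the exact computation of the dual numerical radius of complex and quaternionic matrices}
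\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The numerical radius $r(A)$ and its dual norm $r^\vee(A)$ of a rational complex or quaternionic matrix can both be approximated in polynomial time. We give lower bounds for the exact computation of $r^\vee$. The largest algebraic degree of $r^\vee(A)$ for rational matrices of order $n$ is $2^{\Theta(n^2)}$, while the degree of $r(A)$ is at most $16n^2$. Deciding whether $r^\vee(A)\ge1$ is polynomial-time equivalent to general semidefinite feasibility, while $r(A)\ge 1$ is decidable in polynomial time. For each fixed $\rho\in(0,1)$, finding a matrix at $r$-distance less than $\rho$ from a subgradient of $r^\vee$ is at least as hard as semidefinite feasibility. We also construct matrices with bounded Gaussian integer entries whose dual numerical radius misses an integer by a doubly exponentially small amount.
\end{abstract}
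\maketitle

\section{Introduction}\label{sec:intro}
Throughout this paper $\F$ stands for the complex numbers $\C$ or the quaternions $\H$. A matrix over $\F$ is \emph{rational} if all real coordinates of its entries are rational. We write $\rH_n(\F)$ for the selfadjoint matrices and $\rS_n$ for the real symmetric matrices of order $n$, and $[n]=\{1,\ldots,n\}$. The Frobenius and the spectral norm are $\|\cdot\|_F$ and $\|\cdot\|_\infty$, and $\langle A,B\rangle=\Re\tr A^*B$. The numerical radius and its dual norm on $\F^{n\times n}$ are
\begin{equation}\label{defr}
r(B)=\max_{x\in\F^n,\ \|x\|=1}|x^*Bx|,\qquad r^\vee(A)=\max_{r(B)\le1}\langle A,B\rangle .
\end{equation}
The maximizers $B$ in the second formula are the \emph{norming matrices} of $A$. They form the subdifferential $\partial r^\vee(A)$. Recall the semidefinite programming (SDP) characterizations
\begin{gather}
r(B)\le1\iff \begin{bmatrix}I+Z&B\\B^*&I-Z\end{bmatrix}\succeq0\ \text{ for some } Z\in\rH_n(\F),\label{ando}\\
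r^\vee(A)=\min\Big\{\tr S:\ \begin{bmatrix}S&A\\A^*&S\end{bmatrix}\succeq0\Big\}.\label{dualsdp}
\end{gather}
For $\F=\C$ they go back to Ando \cite{And73} and Mathias \cite{Mat93}. For $\F=\H$ they are due to Friedland \cite[Theorem 5.5, Corollary 5.3]{Fri23}.

Friedland and Li \cite[Theorem 4.1]{FL23} for $\C$, and Friedland \cite[Theorem 5.6]{Fri23} for $\H$, deduced that both norms of a rational matrix can be found within $\varepsilon$ in time polynomial in the input and in $|\log\varepsilon|$. Our purpose is to see how far these theorems can be pushed toward exact computation. For $r$ there is no obstacle. For $r^\vee$ we show that the special program \eqref{dualsdp} has the difficulties of a general semidefinite program.

The results are as follows. They hold for both choices of $\F$. In \S\ref{sec:faces} we place linear matrix inequalities on the faces of the unit ball of $r$. All our lower bounds rest on this construction.

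In \S\ref{sec:degree} we prove that the largest degree over $\Q$ of $r^\vee(A)$, for rational $A$ of order $n$, is $2^{\Theta(n^2)}$ (Theorem \ref{degthm}). Diagonal matrices, for which $r^\vee$ is a sum of square roots, give only $2^n$. The degree of an SDP with \emph{generic} constraints was studied by Nie, Ranestad and Sturmfels \cite{NRS10}. Fawzi and Safey El Din \cite{FS18} showed that it can be exponential in the square of the order. They asked for an explicit spectrahedron whose polar has a boundary of such a degree. Corollary \ref{explicit} shows that the spectrahedron in \eqref{ando} is one. Since its constraints are fixed, the generic formulas do not apply. We use instead a variant of Strassen's degeneration of matrix multiplication to independent scalar products \cite{Str87}.

In \S\ref{sec:complexity} we show that deciding $r^\vee(A)\ge1$ is polynomial-time equivalent to deciding the feasibility of an arbitrary rational linear matrix inequality (Theorem \ref{sdfthm}). No polynomial algorithm is known for the latter problem. Tarasov and Vyalyi \cite{TV08} reduced to it the comparison of integers given by arithmetic circuits, now called PosSLP. Theorem \ref{subthm} shows that finding a matrix at $r$-distance less than a fixed $\rho<1$ from $\partial r^\vee(A)$ is at least as hard as this feasibility problem. The zero matrix achieves distance $1$. (The distinction between being nearly a solution and being near a solution is the one studied for fixed points in \cite{EY10}.) Theorem \ref{gapthm} gives matrices with bounded entries for which exponentially many digits are needed to separate $r^\vee(A)$ from an integer. These proofs use repeated squaring, as in Khachiyan's well known example; see \cite{PT21}.

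In \S\ref{sec:radius} we verify by standard methods that $r(A)$ has degree at most $16n^2$, and that it can be compared with a rational number in polynomial time.

\section{Faces of the unit ball of the numerical radius}\label{sec:faces}
\subsection{Norming matrices and a Stein equation}
The first lemma is complementary slackness for \eqref{ando}, combined with a factorization of the kind used in \cite{And73}.

\begin{lemma}\label{stein}
Let $X\in\C^{n\times N}$, and let $T=\diag(z_1,\ldots,z_N)$ with $z_a\in\C$, $|z_a|=1$. Set $C=X^*X$, $A=XTX^*\in\F^{n\times n}$, and
$$\cP=\{P\in\rH_N(\F):\ P\succeq0,\ P+T^*PT=2C\}.$$
Then $r^\vee(A)\le\tr C$, with equality if and only if $\cP\ne\emptyset$. In that case $B\mapsto X^*BXT^*$ maps $\partial r^\vee(A)$ onto $\cP$.
\end{lemma}
\begin{proof}
Let $x_a$ be the columns of $X$. If $r(B)\le1$, then
$$\langle A,B\rangle=\sum_a\Re(\bar z_ax_a^*Bx_a)\le\sum_a\|x_a\|^2=\tr C.$$
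Suppose that equality holds. Let $G\succeq0$ be the block matrix in \eqref{ando}, and let $\Xi=\left[\begin{smallmatrix}XT\\-X\end{smallmatrix}\right]$. Then $\tr\Xi^*G\Xi=2\tr C-2\langle A,B\rangle=0$. Hence $G\Xi=0$, that is,
$$(I+Z)XT=BX,\qquad B^*XT=(I-Z)X.$$
Put $P=X^*(I+Z)X\succeq0$. The first equality gives $PT=X^*BX$. The second then gives $T^*PT=X^*(I-Z)X$. Thus $X^*BXT^*=P\in\cP$.

Conversely, let $P\in\cP$. If $X\xi=0$, the equation for $P$ yields $P\xi=PT\xi=0$. Let $X^+$ be the Moore--Penrose inverse and $\Pi=X^+X$. Then $\Pi P=P$ and $PT\Pi=PT$. Put
$$B_1=P^{1/2}X^+,\qquad B_2=P^{1/2}TX^+,\qquad B=B_1^*B_2.$$
We have $B_1^*B_1+B_2^*B_2=2XX^+\preceq2I$. So $|y^*By|\le\|B_1y\|\|B_2y\|\le\|y\|^2$, and $r(B)\le1$. Finally, $X^*BX=PT$ and $\langle A,B\rangle=\tr T^*PT=\tr C$.
\end{proof}

\subsection{Linear matrix inequalities on faces}\label{subsec:pencil}
By a \emph{pencil} we mean a matrix $M_0\in\rS_p$ together with matrices $f_i\in\R^{m_i\times p}$ and $g_i\in\R^{m_i'\times p}$, $i\in[k]$. Its \emph{size} is $N=p+\sum_i(m_i+m_i')$. For $W=(W_1,\ldots,W_k)$, $W_i\in\R^{m_i\times m_i'}$, define quadratic forms on $\R^p$ and $\R^N$:
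\begin{align*}
q_W(u)&=u^\top M_0u+2\sum_i(f_iu)^\top W_i(g_iu),\\
h_W(u,\alpha,\beta)&=u^\top M_0u+\sum_i\big(\|\alpha_i-f_iu\|^2+\|\beta_i-g_iu\|^2+2\alpha_i^\top W_i\beta_i\big).
\end{align*}
Let $H(W)\in\rS_N$ be the matrix of $h_W$, and let $\cW=\{W:h_W\succeq0\}$.

\begin{lemma}\label{compare}
If $h_W\succeq0$, then $q_W\succeq0$. If $\|W_i\|_\infty\le\frac12$ for all $i$, then
\begin{equation}\label{hq}
h_W(u,\alpha,\beta)\ge q_W(u)-2\sum_i\|W_i\|_\infty^2\big(\|f_iu\|^2+\|g_iu\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $\alpha_i=f_iu+\xi_i$ and $\beta_i=g_iu+\zeta_i$. Then $h_W-q_W$ is the sum over $i$ of
$$\|\xi_i\|^2+\|\zeta_i\|^2+2\xi_i^\top W_i\zeta_i+2\xi_i^\top W_ig_iu+2(f_iu)^\top W_i\zeta_i.$$
Taking $\xi=\zeta=0$ gives the first claim. If $\|W_i\|_\infty\le\frac12$, the first three terms add up to at least $\frac12(\|\xi_i\|^2+\|\zeta_i\|^2)$. Minimizing over $\xi_i,\zeta_i$ gives \eqref{hq}.
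\end{proof}

Choose distinct Gaussian rationals $\tau_1,\ldots,\tau_k$ with $|\tau_i|=1$, $\Im\tau_i>0$ and $|\Re\tau_i|\le\frac12$. For example, take $\tau_i=(2l+(l^2-1)\bi)/(l^2+1)$ with $l=i+3$. Let $T$ be the diagonal matrix that equals $1$ on $u$, $\tau_i$ on $\alpha_i$, and $-\tau_i$ on $\beta_i$. Set
\begin{equation}\label{defC}
C=\tfrac12\big(H(0)+T^*H(0)T\big).
\end{equation}

\begin{proposition}\label{face}
Assume that
\begin{equation}\label{cond}
M_0+\tfrac14\sum_i(f_i^\top f_i+g_i^\top g_i)\succeq0.
\end{equation}
Then $C\succeq0$. Let $X\in\C^{n\times N}$ satisfy $X^*X=C$, and let $A=XTX^*$.
\begin{enumerate}[(a)]
\item $r^\vee(A)\le\tr C$, with equality if and only if $\cW\ne\emptyset$.
\item Let $\Omega(B)$ be the list of the $(\alpha_i,\beta_i)$ blocks of the entrywise real part of $X^*BXT^*$. If $\cW\ne\emptyset$, the real linear map $\Omega$ takes $\partial r^\vee(A)$ onto $\cW$.
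\item For a rational pencil, a rational $X$ can be found in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
For complex vectors $\alpha,y$ and $z=\pm\tau_i$ we have
$$\tfrac12\big(\|\alpha-y\|^2+\|z\alpha-y\|^2\big)\ge\tfrac14|1-z|^2\|y\|^2\ge\tfrac14\|y\|^2.$$
So \eqref{cond} implies $C\succeq0$.

Observe that $1+\bar z_az_b=0$ exactly in the $(\alpha_i,\beta_i)$ and $(\beta_i,\alpha_i)$ blocks. Hence $H(W)\in\cP$ for $W\in\cW$. Conversely, let $P\in\cP$, and write $P=P'+P''\bj$ with complex $P',P''$. The complex part of the equation for $P$ reads
$$(1+\bar z_az_b)P'_{ab}=(1+\bar z_az_b)H(0)_{ab}.$$
So the entrywise real part of $P$, which is positive semidefinite, equals $H(W)$ for some $W$. Now (a) and (b) follow from Lemma \ref{stein}.

For (c), Gaussian elimination gives $C=\sum_ld_ly_ly_l^*$ with rational vectors $y_l$ and rationals $d_l>0$. Write $d_l=a/b=ab/b^2$. The binary expansion expresses the integer $ab$ as a sum of $O(1+\log ab)$ squares, since every power of $2$ is a square or twice a square. This gives the rows of $X$.
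\end{proof}

In a pencil each variable $W_i$ occurs in only one term. Suppose that we have several pencils, indexed by $b$, with the same variables $W_i$ and with disjoint groups of coordinates $u_b$. Let $f_{ib},g_{ib}$ be their matrices, some of which may be zero. We \emph{merge} them as follows. Take the direct sum of the constant terms, and put
$$f_iu=\sum_bf_{ib}u_b,\qquad g_iu=\sum_bg_{ib}u_b.$$
For each $b<b'$ add a new variable with the term $2u_b^\top W_{bb'}u_{b'}$. The diagonal blocks of the merged form are the given forms, and the new variables make its other blocks arbitrary. Thus the merged form is positive (semi)definite for some value of the new variables if and only if all the given forms are.

\section{The algebraic degree of the dual numerical radius}\label{sec:degree}
\begin{theorem}\label{degthm}
Let $D_\F(n)$ be the largest degree over $\Q$ of $r^\vee(A)$ for rational $A\in\F^{n\times n}$, and let $m=\lfloor n/93\rfloor$. Then
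$$2^{m(m+1)/2}\le D_\F(n)\le2^{18n^2}.$$
\end{theorem}
We have not tried to optimize the constants. For the lower bound we construct a convex function whose conjugate has high degree, and we obtain that conjugate from $r^\vee$ by taking limits.

\subsection{Limits of algebraic functions}
Say that $\sigma:\R^d\to\R$ has \emph{type} $(s,e,D)$ if there are nonzero real polynomials $\Psi_1,\ldots,\Psi_s$ in $(y,v)\in\R^d\times\R$, each of total degree at most $e$ and of degree at most $D$ in $v$, such that $\prod_l\Psi_l(y,\sigma(y))=0$ for all $y$.

\begin{lemma}\label{type}
\begin{enumerate}[(a)]
\item A finite pointwise limit of a sequence of functions of type $(s,e,D)$ has type $(s,e,D)$.
\item Let $\sigma$ be continuous of type $(s,e,D)$. Let $L:\R^{d'}\to\R^d$ be affine, and let $a,b\in\R$, $a\neq0$. Then $a\,\sigma\circ L+b$ has type $(s,e,D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
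(a) Normalize the coefficient vector of each polynomial to have length one, and pass to a subsequence along which all $s$ of them converge.

(b) Choose $y_j\to0$ such that no polynomial $\Psi_l(L(0)+y_j,\cdot)$ is zero. The polynomials $\Psi_l(L(y)+y_j,(v-b)/a)$ are nonzero. They show that $a\sigma(L(y)+y_j)+b$ has type $(s,e,D)$. Apply (a).
\end{proof}

\subsection{A convex function whose gradient has high degree}
Fix $m\ge1$ and put $\delta=2^{m(m+1)/2}$. Let $x=(U,V)$, where $U=[u_{ji}]\in\R^{m\times2m}$ and $V=[v_{jk}]\in\rS_m$. We view $x$ as a point of $\R^d$. For parameters $c$ and $t\ne0$ define
\begin{equation}\label{defphi}
\begin{gathered}
\varphi(x)=\tr U^\top(I-V)^{-1}U+\sum_{j,i}(c+\omega_{ji})u_{ji}^2+t\tr V^2,\\
\omega_{ji}=t^{2(i-j)-1}+t^{2(j+m-i)+1}.
\end{gathered}
\end{equation}
This is a rational function, which we also consider on $\C^d$. A solution of $\nabla\varphi(x)=y$ is \emph{simple} if $I-V$ and the Hessian of $\varphi$ are invertible at $x$.

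\begin{lemma}\label{many}
There are $c>0$, $t>0$ and $y$ such that $\nabla\varphi(x)=y$ has at least $\delta$ simple complex solutions.
\end{lemma}
\begin{proof}
Consider the set of complex triples $(c,t,y)$ with at least $\delta$ simple solutions. It is constructible, and by the implicit function theorem it is open in the Euclidean topology. If it is nonempty, it therefore contains a nonempty Zariski open set, and hence a point with $c,t>0$. So it suffices to find one triple. We take $c=-1$.

Call $(j,i)$ a band position if $j+1\le i\le j+m$. Let $\varphi_0$ be the restriction of
$$\varphi_1(U,V)=\tr U^\top VU+\tr U^\top V^2(I-V)^{-1}U$$
to the matrices $U$ supported on the band. Substitute
$$u_{ji}=\epsilon^{M+2(i-j)^2-i^2}\tilde u_{ji},\qquad v_{jk}=\epsilon^{M+4jk}\tilde v_{jk},\qquad M=9m^2.$$
The monomial $u_{ji}v_{jk}u_{ki}$ acquires the exponent $3M+2(i-j-k)^2$. The second term of $\varphi_1$ vanishes at $\epsilon=0$ to order at least $4M-8m^2>3M$. Hence $\epsilon^{-3M}\varphi_0$ is regular at $\epsilon=0$, where it equals
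$$\kappa=\sum_j\tilde v_{jj}\tilde u_{j,2j}^2+2\sum_{j<k}\tilde v_{jk}\tilde u_{j,j+k}\tilde u_{k,j+k}.$$
Each variable occurs in exactly one of these $m(m+1)/2$ cubic monomials. Each monomial has an invertible Hessian at the all-ones point, and it has the same gradient at that point and at its negative. So one value of $\nabla\kappa$ is taken at $\delta$ points with invertible Hessian. By the implicit function theorem this persists for small $\epsilon>0$. Undoing the substitution, we find $y_0$ such that $\nabla\varphi_0=y_0$ has at least $\delta$ simple solutions.

Now $\varphi=\varphi_1+\sum\omega_{ji}u_{ji}^2+t\tr V^2$. Extend $y_0$ to $y$ by zeros off the band. In the system $\nabla\varphi=y$, divide the equation of each off-band variable $u_{ji}$ by $\omega_{ji}$. As $t\to0$, we have $\omega_{ji}\to0$ on the band and $\omega_{ji}^{-1}\to0$ off the band. So the system is regular at $t=0$. There it says that $U$ is supported on the band and that $\nabla\varphi_0=y_0$. Its Jacobian at our $\delta$ solutions is block triangular and invertible. Hence these solutions persist, and are simple, for small $t>0$.
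\end{proof}

Fix $c,t>0$ as in Lemma \ref{many}. The first term of \eqref{defphi} is nonnegative on $\{V\prec I\}$, and it is convex there by the Schur complement. So $\varphi$ is strongly convex on this set, and
$$\varphi^*(y)=\sup\{y^\top x-\varphi(x):\ V\prec I\}$$
is finite for all $y\in\R^d$.

\begin{lemma}\label{conj}
If $\varphi^*$ has type $(s,e,D)$, then $D\ge\delta$.
\end{lemma}
\begin{proof}
Put $y_i=\partial\varphi/\partial x_i$ and $\psi=\sum_ix_iy_i-\varphi$. These are elements of the field $\C(x)$. By Lemma \ref{many} the $y_i$ are algebraically independent. Let $\cK=\C(y_1,\ldots,y_d)$. The degree $[\C(x):\cK]$ is the number of points in a generic fiber of $\nabla\varphi$. As simple solutions persist under perturbation, it is at least $\delta$.

By convexity, $\varphi^*(\nabla\varphi(x))=\psi(x)$ for real $x$ with $V\prec I$. Hence $\Psi_l(y,\psi)=0$ in $\C(x)$ for some $l$, and $[\cK(\psi):\cK]\le D$. The derivations $\partial/\partial y_i$ of $\cK$ extend uniquely to $\C(x)$, and they preserve the intermediate field $\cK(\psi)$. Since $d\psi=\sum_ix_i\,dy_i$, we get $x_i=\partial\psi/\partial y_i\in\cK(\psi)$. Thus $\cK(\psi)=\C(x)$, and $D\ge\delta$.
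\end{proof}

\subsection{Passing to the dual numerical radius}
\begin{proposition}\label{typer}
Let $n\ge93m$. If the function $r^\vee$ on $\F^{n\times n}$ has type $(s,e,D)$, then $D\ge2^{m(m+1)/2}$.
\end{proposition}
\begin{proof}
By Lemma \ref{conj} it suffices to show that $\varphi^*$ has type $(s,e,D)$.

The weight $c+\omega_{ji}$ is a sum of three terms, each a positive function of $j$ times a positive function of $i$. So the middle sum in \eqref{defphi} equals $\sum_{l=1}^3\|E_lUE_l'\|_F^2$ for some real diagonal matrices $E_l,E_l'$. Write $V=R+R^\top$ and $S_l=R_l+R_l^\top$, and consider the five matrices
\begin{equation}\label{five}
\begin{bmatrix}I-V&U\\U^\top&S_0\end{bmatrix},\quad
\begin{bmatrix}I&E_lUE_l'\\(E_lUE_l')^\top&S_l\end{bmatrix}\ (l\in[3]),\quad
\begin{bmatrix}I&R\\R^\top&S_4\end{bmatrix}.
\end{equation}
For given $V$ the minimum of $4\|R\|_F^2$ is $\tr V^2$. Taking Schur complements, we see that $\varphi^*(y)$ is the supremum of
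$$\ell_y=y^\top x-\sum_{l=0}^3\tr S_l-4t\tr S_4$$
over all $U,R,R_0,\ldots,R_4$ for which the matrices \eqref{five} are positive definite.

Each matrix in \eqref{five} is given by a pencil in these variables. Merge the five pencils. The result has $M_0\succeq0$ and $p=14m$. The variables $U,R,R_0,\ldots,R_4$ contribute $23m$ to its size, and the ten new variables contribute $4p=56m$. So $N=93m\le n$. Let $\cS=\{W:q_W\succeq0\}$. Points with $q_W\succ0$ exist, so they are dense in $\cS$, and $\varphi^*(y)=\sup_{\cS}\ell_y$.

For $\lambda>0$ let $\cW_\lambda$ be the set $\cW$ of the pencil $(M_0,\lambda f_i,\lambda g_i)$. It contains $0$, and this pencil satisfies \eqref{cond}. Lemma \ref{compare} gives $\lambda^2\cW_\lambda\subseteq\cS$. It also shows that every $W$ with $q_W\succ0$ lies in $\lambda^2\cW_\lambda$ for large $\lambda$, because the error term in \eqref{hq} at $W/\lambda^2$ is $O(\lambda^{-2})\|u\|^2$. Hence
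$$\sigma_\lambda(y):=\max_{\lambda^2\cW_\lambda}\ell_y\longrightarrow\varphi^*(y)\qquad(\lambda\to\infty).$$

Apply Proposition \ref{face} to the scaled pencil, with $X=C^{1/2}$ padded by zero rows. We obtain $A\in\F^{n\times n}$ and an affine map $L$ with $\langle L(y),B\rangle=\ell_y(\lambda^2\Omega(B))$. By the formula for the directional derivative \cite[Theorem 23.4]{Roc70},
$$\sigma_\lambda(y)=\max_{B\in\partial r^\vee(A)}\langle L(y),B\rangle=\lim_{\eta\downarrow0}\frac{r^\vee(A+\eta L(y))-r^\vee(A)}{\eta}.$$
By Lemma \ref{type}, each $\sigma_\lambda$ has type $(s,e,D)$, and so does $\varphi^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{degthm}]
The upper bound is a B\'ezout argument, as in \cite{FS18}. Let $A$ be rational, and let $J(S)$ be the block matrix in \eqref{dualsdp}. The function
$$\Lambda(S,R)=\tr S-\tr R^*J(S)R,\qquad S\in\rH_n(\F),\ R\in\F^{2n\times2n},$$
is a rational cubic polynomial in at most $18n^2$ real variables. Take $B\in\partial r^\vee(A)$, take $Z$ as in \eqref{ando}, and choose $R$ with
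$$RR^*=\frac12\begin{bmatrix}I+Z&-B\\-B^*&I-Z\end{bmatrix}.$$
Then $\Lambda(S,R)=\langle A,B\rangle=r^\vee(A)$ for every $S$. If $S$ is optimal in \eqref{dualsdp}, this gives $\tr R^*J(S)R=0$, and so $J(S)R=0$. Thus $r^\vee(A)$ is a critical value of $\Lambda$. The complex critical set is defined by at most $18n^2$ quadrics. It has at most $2^{18n^2}$ irreducible components \cite{Hei83}, and $\Lambda$ is constant on each. The set of critical values is invariant under all automorphisms of $\C$. Hence $r^\vee(A)$ is algebraic of degree at most $2^{18n^2}$.

For the lower bound we may assume $m\ge1$. The graph of $r^\vee$ is semialgebraic over $\Q$ and has empty interior. So it lies in the zero set of a nonzero rational polynomial. Let $\Psi_1,\ldots,\Psi_s$ be those irreducible factors of this polynomial over $\Q$ for which $\Psi_l(A,r^\vee(A))$ vanishes on some nonempty open set $O_l$. The other factors vanish only for a nowhere dense set of matrices $A$. By continuity, $\prod_l\Psi_l(A,r^\vee(A))=0$ everywhere.

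Each $\Psi_l$ has positive degree in $v$. By Hilbert's irreducibility theorem \cite[Chapter 9]{Lan83}, the rational $A$ for which $\Psi_l(A,\cdot)$ is irreducible over $\Q$ of degree $\deg_v\Psi_l$ are dense in the Euclidean topology. Taking such an $A$ in $O_l$ gives $\deg_v\Psi_l\le D_\F(n)$. Thus $r^\vee$ has type $(s,e,D_\F(n))$ for some $e$. Apply Proposition \ref{typer}.
\end{proof}

\begin{corollary}\label{explicit}
Let $\mathcal A_n$ be the set of pairs $(B,Z)\in\C^{n\times n}\times\rH_n(\C)$ that satisfy the matrix inequality in \eqref{ando}. It is a spectrahedron of real order $4n$ with coefficients $0,\pm1$. Every nonzero polynomial that vanishes on the boundary of its polar has degree at least $2^{m(m+1)/2}$, where $m=\lfloor n/93\rfloor$.
\end{corollary}
\begin{proof}
The set $\mathcal A_n$ is compact and has $0$ in its interior. Let $\sigma$ be its support function, so that the boundary of the polar is $\{\sigma=1\}$. If $\Phi$ of degree $D$ vanishes there, then $v^D\Phi(y/v)$ shows that $\sigma$ has type $(1,D,D)$. As $r^\vee(A)=\sigma(A,0)$, the claim follows from Lemma \ref{type}(b) and Proposition \ref{typer}.
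\end{proof}

Successively adjoining to $\Q$ all roots of $k$ polynomials of degree at most $N$ gives a field of degree at most $(N!)^k$. So a formula for $r^\vee$ built from arithmetic operations and $k$ eigenvalue problems of order at most $N$ must have $kN\log N=\Omega(n^2)$. For the nuclear norm one eigenvalue problem of order $O(n)$ is enough.

\section{The complexity of exact computation}\label{sec:complexity}
\subsection{Semidefinite feasibility}
An instance of the problem SDF is a list of rational symmetric matrices $Q_0,\ldots,Q_l$. It is \emph{feasible} if $Q_0+\sum_ix_iQ_i\succeq0$ for some $x\in\R^l$. We work in the Turing model, and we use two known results.
\begin{enumerate}
\item[(R)] (Ramana \cite{Ram97}.) From an instance one can compute in polynomial time an instance with the opposite answer.
\item[(PK)] (Porkolab and Khachiyan \cite{PK97}.) There is an integer polynomial $\pi$ such that every feasible instance of bit size $L$ has a solution with $|x_i|\le2^{2^{\pi(L)}}$ for all $i$.
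\end{enumerate}
In this section all variables of a pencil are scalars $w_i$, and $f_i,g_i$ are linear forms. In merging, we treat the entries of the new variables as separate scalars.

\begin{lemma}\label{normal}
From an instance of SDF one can compute in polynomial time a rational pencil with $M_0=0$ and the following properties. If the instance is feasible, then $q_w\succ0$ for some $w$. If it is infeasible, then $q_w\succeq0$ implies $q_w(e_1)=0$.
\end{lemma}
\begin{proof}
By (R) we pass to an instance $Q_0,\ldots,Q_l$ with the opposite answer. Let $L$ be its size and $\mu=\pi(L)$. Consider the homogeneous system
\begin{gather*}
\sum_{i=0}^ly_iQ_i\succeq0,\qquad s\pm y_i\ge0\ \ (0\le i\le l),\qquad s\pm s_j\ge0\ \ (0\le j\le\mu),\\
2s_0\ge s,\qquad \begin{bmatrix}s&s_{j-1}\\s_{j-1}&s_j\end{bmatrix}\succeq0\ \ (j\in[\mu]),\qquad y_0\ge s_\mu.
\end{gather*}
A nonzero solution has $s>0$, hence $y_0>0$, and so the new instance is feasible. Conversely, let $x$ solve the new instance within the bound (PK). Then $s=1$, $s_j=2^{-2^j}$, $y_0=s_\mu$, $y_i=y_0x_i$ is a solution.

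Write the system as one block diagonal matrix, which depends linearly and injectively on the unknowns. Let $\cL$ be the space of its values. The original instance is feasible if and only if $\cL$ contains no nonzero positive semidefinite matrix. By separation, this holds if and only if $\cL^\perp$ contains a positive definite matrix.

Compute a rational basis $G_1,G_2,\ldots$ of $\cL^\perp$. Let $v_k$ run over the vectors $e_a$ and $e_a+e_b$, $a<b$. The matrices $v_kv_k^\top$ form a basis of the symmetric matrices, so $G_i=\sum_kc_{ik}v_kv_k^\top$. In new unknowns $\sigma,\xi_i,\eta_k$ consider
\begin{equation}\label{rankone}
\sigma\ge0,\qquad\sum_ic_{ik}\xi_i-\eta_k-\sigma\ge0\ \ \text{for all }k,\qquad\sum_k\eta_kv_kv_k^\top\succeq0.
\end{equation}
A solution with $\sigma>0$ gives $\sum_i\xi_iG_i\succeq\sigma\sum_kv_kv_k^\top\succ0$. Conversely, if $\sum_i\xi_iG_i\succ0$, then $\eta_k=\sum_ic_{ik}\xi_i-2\sigma$ with a small $\sigma>0$ satisfies \eqref{rankone} strictly. In each constraint the coefficient of each unknown is a rational multiple of the square of a rational linear form. So each constraint is a pencil. Merge them, with the constraint $\sigma\ge0$ as the first coordinate.
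\end{proof}

\subsection{A chain of squarings}\label{subsec:chain}
The \emph{chain of length $\nu$} is the following pencil in the coordinates $a_0,\ldots,a_\nu,b_1,\ldots,b_\nu$. Its $j$th link, $j\in[\nu]$, consists of the constant term $b_j^2$ and of the two pairs
$$(f,g)=(a_{j-1}\pm a_j,\ a_{j-1}\pm b_j)$$
with equal signs. Denote their variables by $w_j^\pm$, and set $s_j=2(w_j^++w_j^-)$. The restrictions of $q_w$ to the $a_0$-axis and to the $(a_j,b_j)$-plane are
\begin{equation}\label{restr}
s_1a_0^2\qquad\text{and}\qquad b_j^2+s_ja_jb_j+s_{j+1}a_j^2,
\end{equation}
where $s_{\nu+1}=0$.

Now let $t_j=2^{-2^{j-1}}$, and take $w_j^\pm=t_j/4$. The $j$th link contributes to the right side of \eqref{hq} the amount
$$b_j^2+t_j(a_{j-1}^2+a_jb_j)-t_j^2\big(\tfrac12a_{j-1}^2+\tfrac14a_j^2+\tfrac14b_j^2\big)\ge\tfrac34\big(t_ja_{j-1}^2-t_{j+1}a_j^2\big).$$
Here we used $t_ja_jb_j\ge-\frac12b_j^2-\frac12t_j^2a_j^2$, $t_j\le\frac12$ and $t_{j+1}=t_j^2$. Summing over $j$, we get for this $w$
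\begin{equation}\label{telescope}
h_w\ge\tfrac38a_0^2-\tfrac34\,2^{-2^\nu}a_\nu^2.
\end{equation}

\begin{lemma}\label{gadget}
From an instance of SDF one can compute in polynomial time a rational pencil and a coordinate $a_0$ of $u$, with $M_0\succeq0$ and $\sum_i((f_iu)^2+(g_iu)^2)\ge4a_0^2$, such that the following holds. Call $\theta\in\R$ \emph{admissible} if $h_w-\theta a_0^2\succeq0$ for some $w$.
\begin{enumerate}[(a)]
\item If the instance is feasible, every $\theta\le\frac14$ is admissible.
\item If it is infeasible, $\theta$ is admissible if and only if $\theta\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q'$ be the form of the pencil in Lemma \ref{normal}, with coordinates $u'$. Let $\gamma$ be the sum of the squares of the coefficients of its linear forms. Let $R$ be the bound (PK) for the instance $q'_w\succeq\|u'\|^2$. We can compute a polynomially bounded $\nu\ge1$ such that $t=2^{-2^\nu}$ satisfies $8tR^2(\gamma+1)\le1$. The numbers $R$ and $t$ are never written down. Add to the pencil a chain of length $\nu$ with $a_\nu=u'_1$ and with all other coordinates new. The first link gives the required bound $4a_0^2$.

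(a) Choose $w^*$ with $q'_{w^*}\succeq\|u'\|^2$ and $|w^*_i|\le R$. Give the old variables the values $tw^*$. By \eqref{hq} their part of $h_w$ is at least
$$(t-2t^2R^2\gamma)\|u'\|^2\ge\tfrac34ta_\nu^2.$$
Adding \eqref{telescope} gives $h_w\ge\frac38a_0^2$.

(b) Every $\theta\le0$ is admissible, with $w=0$. Let $\theta$ be admissible. Then $q_w-\theta a_0^2\succeq0$ by Lemma \ref{compare}. The restriction of this form to the coordinates $u'$ is $q'_w$. So $q'_w\succeq0$, and hence $q'_w(e_1)=0$. Therefore the restrictions of $q_w$ are still given by \eqref{restr}. They yield $s_j^2\le4s_{j+1}$ for $j\in[\nu]$, and $\theta\le s_1$. Thus $s_\nu=\cdots=s_1=0$ and $\theta\le0$.
\end{proof}

\subsection{The value of the dual norm}
\begin{theorem}\label{sdfthm}
For rational $A\in\F^{n\times n}$, with $n$ part of the input, each of the problems ``is $r^\vee(A)\ge1$?'' and ``is $r^\vee(A)=1$?'' is equivalent to SDF under polynomial-time many-one reductions. In particular, both are PosSLP-hard.
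\end{theorem}
\begin{proof}
The inequality $r^\vee(A)\ge1$ means that the matrix inequality in \eqref{ando} has a solution with $\langle A,B\rangle\ge1$. The inequality $r^\vee(A)\le1$ means that \eqref{dualsdp} has a feasible point with $\tr S\le1$. Replacing matrices over $\F$ by their real representations reduces both problems to SDF.

Conversely, take the pencil of Lemma \ref{gadget}, and subtract $\frac14a_0^2$ from its constant term. Then \eqref{cond} holds, and $\cW\ne\emptyset$ if and only if the instance is feasible. Proposition \ref{face} gives in polynomial time a rational matrix $A'=A/\tr C$ with $r^\vee(A')\le1$, where equality holds if and only if the instance is feasible. The last assertion follows from \cite{TV08}.
\end{proof}

\subsection{Norming matrices}
Solving the SDP approximately gives a matrix $B$ with $r(B)\le1$ and $\langle A,B\rangle\ge r^\vee(A)-\varepsilon$. Getting close to an actual norming matrix is a different task. For $A\ne0$, every norming matrix is at $r$-distance $1$ from the zero matrix. So the range of $\rho$ in the next theorem cannot be extended beyond $1$.

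\begin{theorem}\label{subthm}
Fix a rational $\rho\in(0,1)$. From an instance of SDF one can compute in polynomial time rational $A,Y\in\F^{n\times n}$ with the following property. If $r(\tilde B-B)<\rho$ for some $B\in\partial r^\vee(A)$, then $\langle Y,\tilde B\rangle>0$ when the instance is feasible, and $\langle Y,\tilde B\rangle<0$ when it is not.
\end{theorem}
\begin{proof}
Apply Lemma \ref{gadget} to the opposite instance given by (R), obtaining a form $h_w$ with distinguished coordinate $a$. Apply it also to the given instance, obtaining $h'_{w'}$ and $a'$ in disjoint coordinates. Put $\eta=(1-\rho)/4$ and $\theta=2\eta^2\rho/(1+\rho)$. With one more variable $d$, consider the pencil whose form $h$ is
\begin{equation}\label{switch}
h_w+h'_{w'}-\theta(a^2+a'^2)+\big(\alpha-\eta(a+a')\big)^2+\big(\beta-\eta(a-a')\big)^2+2d\alpha\beta.
\end{equation}
It satisfies \eqref{cond}, since $\theta<1$.

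If $|d|\ge1$ and $aa'\ne0$, the form \eqref{switch} is unbounded below in $(\alpha,\beta)$. If $|d|<1$, its minimum over $(\alpha,\beta)$ is
$$h_w-\vartheta(d)a^2+h'_{w'}-\vartheta(-d)a'^2,\qquad\vartheta(d)=2\eta^2\Big(\frac\rho{1+\rho}-\frac d{1+d}\Big).$$
So a value $d$ occurs in $\cW$ if and only if $|d|<1$, $\vartheta(d)$ is admissible for the first pencil, and $\vartheta(-d)$ is admissible for the second. The function $\vartheta$ is decreasing, $\vartheta(\rho)=0$, and $\vartheta(-\rho)=4\eta^2\rho/(1-\rho^2)\le\frac14$. If the instance is feasible, Lemma \ref{gadget} shows that $d=\rho$ occurs, and that $d\ge\rho$ on $\cW$. If it is infeasible, then $d=-\rho$ occurs, and $d\le-\rho$ on $\cW$. In both cases $\cW\neq\emptyset$.

Let $X$ and $A$ be given by Proposition \ref{face}. Let $\tau$ and $-\tau$ be the entries of $T$ at $\alpha$ and $\beta$. The corresponding columns $x_\alpha,x_\beta$ of $X$ are orthonormal, since $C_{\alpha\alpha}=C_{\beta\beta}=1$ and $C_{\alpha\beta}=0$. Put
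$$Y=\tfrac12\tau\,(x_\beta x_\alpha^*-x_\alpha x_\beta^*).$$
This is a complex normal matrix with nonzero eigenvalues $\pm\tau\bi/2$. So $r^\vee(Y)\le1$ by Lemma \ref{stein}. For $B\in\partial r^\vee(A)$ the matrix $P=X^*BXT^*$ is selfadjoint, and
$$\langle Y,B\rangle=\tfrac12\Re(P_{\beta\alpha}+P_{\alpha\beta})$$
is the coordinate $d$ of $\Omega(B)\in\cW$. It remains to note that $|\langle Y,\tilde B-B\rangle|\le r(\tilde B-B)<\rho$.
\end{proof}

\subsection{Doubly exponentially small gaps}
The next theorem is unconditional. It shows that one cannot certify $r^\vee(A)<c$ by choosing a polynomially bounded $|\log\varepsilon|$ in \cite[Theorem 5.6]{Fri23}.

\begin{theorem}\label{gapthm}
There is an absolute constant $K$ with the following property. For every $\nu\ge1$ there are an integer $c$ and a block tridiagonal matrix $A$ of order $14\nu$, whose entries are Gaussian integers of modulus at most $K$, such that over both $\C$ and $\H$
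$$0<c-r^\vee(A)\le K\,2^{-2^{\nu-1}}.$$
\end{theorem}
\begin{proof}
Take the chain of length $\nu$, and subtract $\frac14a_0^2$ from its constant term. Define $T$ and $C$ as in \eqref{defC}, except that we now use only four numbers $\tau_1,\ldots,\tau_4$. They are assigned to the pairs according to the sign $\pm$ and the parity of $j$.

The Hermitian form of $C$ is a sum of $\nu$ forms in seven coordinates, one form for each link. They are positive semidefinite by the first inequality in the proof of Proposition \ref{face}. There are only three different ones: for $j=1$, for even $j$, and for odd $j>1$. By the four squares theorem, a positive rational is a sum of two squared moduli of Gaussian rationals. So each of the three forms is a sum of $14$ squared moduli of rational complex linear forms. Use these linear forms as the rows of $X$. Then $X^*X=C$, and $A_0=XTX^*$ is block tridiagonal, with entries in a finite set that does not depend on $\nu$.

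Suppose that $P\in\cP$. As in Proposition \ref{face}, the real part of $P$ is the matrix of a positive semidefinite form $h_w+2\sum w_{ii'}\alpha_i\beta_{i'}$. The sum is over different pairs $i,i'$ with the same $\tau$. Put $\alpha_i=f_iu$ and $\beta_i=g_iu$, with $u$ on the $a_0$-axis or in an $(a_j,b_j)$-plane. At most two consecutive links have nonzero linear forms at $u$, so the extra sum vanishes. Now \eqref{restr} gives $s_1\ge\frac14$ and $s_j^2\le4s_{j+1}$ for $j\in[\nu]$, with $s_{\nu+1}=0$. This is impossible. By Lemma \ref{stein}, $r^\vee(A_0)<\tr C$.

Let $\epsilon=2^{-2^\nu}$, let $e$ be the unit vector of the coordinate $a_\nu$, and let $x=Xe$. Then $\|x\|^2=2$ and $Te=e$. By \eqref{telescope} there is $w$ such that $P=H(w)+\epsilon ee^\top\succeq0$, and we have $P+T^*PT=2(C+\epsilon ee^\top)$. Append the row $\sqrt\epsilon\,e^\top$ to $X$, and apply Lemma \ref{stein}:
$$r^\vee\left(\begin{bmatrix}A_0&\sqrt\epsilon\,x\\\sqrt\epsilon\,x^*&\epsilon\end{bmatrix}\right)=\tr C+\epsilon.$$
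Let $B$ be a norming matrix of this matrix. Its diagonal blocks have numerical radius at most $1$, and $\|B\|_\infty\le2$ by \cite[Proposition 4.2]{Fri23}. Hence
$$\tr C+\epsilon\le r^\vee(A_0)+4\sqrt{2\epsilon}+\epsilon.$$
Thus $0<\tr C-r^\vee(A_0)\le6\cdot2^{-2^{\nu-1}}$. Multiply $A_0$ and $\tr C$ by a common denominator, which can be chosen independent of $\nu$.
\end{proof}

All the matrices produced in the proof of Theorem \ref{sdfthm} satisfy $r^\vee(A')\le1$. We do not know whether the question ``is $r^\vee(A)\le1$?'' is also equivalent to SDF.

\section{Comparison with the numerical radius}\label{sec:radius}
The following facts come from standard elimination. We include them to show that the preceding results are special to the dual norm.

\begin{proposition}\label{radius}
Let $A\in\F^{n\times n}$ and $c\in\R$ be rational. Then the sign of $r(A)-c$ can be computed in polynomial time, and $r(A)$ has degree at most $16n^2$ over $\Q$.
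\end{proposition}
\begin{proof}
A quaternionic matrix has the same numerical radius as its complex representation \cite{Kum19}. So we may assume that $A=E+F\bi$, where $E,F\in\rH_k(\C)$ and $k\le2n$. Then $r(A)=\max_\theta\lambda_{\max}(\cos\theta\,E+\sin\theta\,F)$. With $s=\tan(\theta/2)$, put
$$M(s,v)=(1+s^2)vI-(1-s^2)E-2sF.$$
We have $r(A)\le c$ if and only if $M(s,c)\succeq0$ for all real $s$. This means that the coefficient of each power of $\lambda$ in $\det(\lambda I+M(s,c))$ is nonnegative for all real $s$. The inequality is strict if and only if, in addition, $\det M(s,c)$ has no real zero and $\det(cI+E)\ne0$. These are conditions on rational polynomials in one variable of degree at most $2k$. They can be tested in polynomial time by Sturm sequences.

Replacing $A$ by $-A$ if necessary, assume that the maximum is attained at a finite $s_0$. By Rellich's theorem there is a real analytic function $v(s)$ with $\det M(s,v(s))=0$ and $v(s_0)=r(A)$. It has a maximum at $s_0$, so $v'(s_0)=0$. Let $\chi$ be an irreducible factor of $\det M$ over $\Q$ that vanishes on this branch. Then $\chi$ and $\partial_s\chi$ vanish at $(s_0,r(A))$. If $\chi$ does not depend on $s$, then $r(A)$ has degree at most $k$. Otherwise $r(A)$ is a root of the resultant of $\chi$ and $\partial_s\chi$ with respect to $s$. This is a nonzero rational polynomial of degree at most $4k^2\le16n^2$.
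\end{proof}

\end{document}
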